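\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\Algo}{\texttt{Generalized AsyncSGD}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\title{Step-size phase diagram of asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the step size of queued asynchronous federated learning can be, and what fails beyond that point. For \Algo\ on a closed Jackson network with many tasks, we find the exact thresholds for smooth non-convex objectives. They involve a normalized step size $\kappa$ and the fraction $s$ of saturated clients. For $\kappa\le1$ the error vanishes. For $1<\kappa<\ks(s)$ the algorithm is stable, but data heterogeneity can leave an error floor. For $\kappa>\ks(s)$ the expected error grows exponentially, even when all clients share one quadratic loss. Here $\ks(s)=\vartheta/\sin\vartheta$ with $\cos\vartheta=1-1/s$ if $s>1/2$, and $\ks(s)=\infty$ otherwise. When $s<1/2$, a stable step size can be chosen independently of the number of tasks. With three or more clients, an arbitrarily small change of the sampling probabilities produces this situation.
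\end{abstract}

\section{Introduction}

In federated learning (FL), a central server (CS) trains a model on data that stay with the clients \citep{mcmahan}. Asynchronous methods apply each gradient as soon as it arrives \citep{xie}. To keep fast clients from dominating, \texttt{AsyncSGD} \citep{koloskova} sends every new task to a random client, where it may have to wait in a queue. \citet{leconte} model these queues as a closed Jackson network with $C$ tasks. Their algorithm, \Algo, samples the clients non-uniformly.

Their guarantee requires the step size to stay below a cap $\eta_{\max}(\mathbf p)$ of order $1/C$. The cap matters: the step size that best balances the gradient noise is of order $T^{-1/2}$, so it exceeds the cap whenever the number $T$ of CS steps is much smaller than $C^2$. But the cap is only a sufficient condition. It does not say whether the algorithm fails beyond it, or how.

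We answer this question in the saturated regime, where $C$ is large and almost all tasks wait at a cluster of slow clients. There turn out to be two thresholds. The threshold for \emph{accuracy} depends only on the mean delay. The threshold for \emph{stability} also depends on how many clients are saturated, and it disappears when they are not a majority.

\paragraph{Contributions.}
\begin{itemize}
\item We determine both thresholds, with exact constants, over the class of smooth non-convex objectives with bounded dissimilarity. Theorem~\ref{thm:upper} gives the guarantees, for every horizon and every initial allocation of the tasks. Theorem~\ref{thm:lower} shows that neither threshold can be increased.
\item If fewer than half of the clients are saturated, we prove stability at a step size that does not depend on $C$ (Theorem~\ref{thm:minority}). Non-uniform sampling can therefore raise the largest stable step size by a factor of order $C$.
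\item With many clients, we show that the loss of stability is caused by rare queue configurations (Proposition~\ref{prop:typical}).
\item The main tool is a sharp frequency inequality (Lemma~\ref{lem:freq}). It shows that, for a given mean delay and a given fraction of delayed clients, no smooth function in any dimension loses stability before a one-dimensional quadratic does.
\end{itemize}

\paragraph{Related works}
The bounds of \citet{koloskova} and \citet{islamov} for heterogeneous data involve the maximum delay or a bound on the gradients. \citet{leconte} use mean delays instead. \citet{alahyane25} compute these means exactly. They also correct an independence step in the proof of \citet{leconte}, which changes $\eta_{\max}$. \citet{alahyane26} add communication delays, and \citet{erickson} remove the maximum delay by clipping. A recent preprint treats delay-independent constant step sizes for pure asynchronous SGD \citep{pure}. \citet{attia} obtain rates that depend on quantiles of the delays, for homogeneous data and a method that filters stale gradients. To our knowledge, no exact step-size threshold was known for the queued algorithm.

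Exact thresholds are known for linear dynamics. \citet{hayes} treats one delay, and \citet{giladi} study the linearization of asynchronous SGD at a minimum. The closest result is due to \citet{bernard09} and \citet{bernard}. They show that a scalar linear equation with distributed delay is stable whenever the equation with a single delay of the same mean is stable. Our constant $\ks$ is the linear threshold of Hayes. What is new is that it remains valid globally, for non-convex functions in any dimension, and for the random delays that the network produces.

Our proofs borrow several ideas. The reduction to two-point delay laws follows \citet{bernard}. Combining an energy identity with a Lipschitz constraint in the frequency domain is the method of Popov multipliers and integral quadratic constraints \citep{megretski}. The argument for $\kappa\le1$ adapts an energy estimate that \citet{sun} use for bounded delays. On the queuing side, we use bottleneck analysis \citep{chen}, the snapshot principle \citep{reiman} and the drift argument of \citet{hajek}, and we prove the versions that we need.

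\section{Problem statement}

The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where $n\ge2$. Client $i$ serves its tasks in first-in-first-out order, with independent exponential durations of rate $\mu_i$. The CS samples it with probability $p_i>0$. We write $\alpha_i=1/(np_i)$.

Let $X_{i,k}$ be the number of tasks at client $i$ before step $k$, so that $\sum_iX_{i,k}=C$. The initial tasks all carry a deterministic model $w_0$. Step $k\ge0$ of \Algo\ is as follows.
\begin{itemize}
\item A client $J_k$ completes its oldest task. It is client $j$ with probability $\mu_j\one\{X_{j,k}>0\}/\Lambda_k$, where $\Lambda_k=\sum_i\mu_i\one\{X_{i,k}>0\}$. The task carries a model $w_{I_k}$ with $I_k\le k$.
\item The CS sets $w_{k+1}=w_k-\eta\,\alpha_{J_k}\big(\nabla f_{J_k}(w_{I_k})+\xi_k\big)$, where $\xi_k$ is the gradient noise.
\item The CS draws $K_{k+1}\sim\mathbf p$ independently and sends $w_{k+1}$ to that client. Thus $X_{k+1}=X_k-e_{J_k}+e_{K_{k+1}}$.
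\end{itemize}
The data samples are independent of the network. We write $\F_k$ for the history before step $k$, which determines $X_k$ and $w_k$.

The load of client $i$ is $\theta_i=p_i/\mu_i$. The invariant law of $(X_k)$ is obtained by placing $C-1$ tasks with probability proportional to $\prod_i\theta_i^{x_i}$ and routing the last one according to $\mathbf p$ \citep[Proposition~2.1]{alahyane25}. We speak of a \emph{stationary start} when $X_0$ has this law.

Let $S$ be the set of clients of maximal load, which we call \emph{saturated}. The other clients are \emph{fast} and form the set $F$. We put $s=|S|/n$. The parameters $(n,\mu,\mathbf p)$ stay fixed as $C$ grows. The error is measured by
\[
\Err_T=\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(w_k)\|^2 .
\]

\section{Non-convex bounds}\label{sec:bounds}

The first four assumptions are those of \citet{leconte}.

\begin{assumption} $f\ge f_*$ for some $f_*\in\R$. We choose $f_*$ so that $\Delta=f(w_0)-f_*>0$.\end{assumption}
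\begin{assumption} Each $\nabla f_i$ is $L$-Lipschitz.\end{assumption}
\begin{assumption} Given the whole path of the network and $\xi_0,\dots,\xi_{k-1}$, the noise $\xi_k$ has mean zero and second moment at most $\sigma^2$.\end{assumption}
\begin{assumption} $\|\nabla f_i(w)-\nabla f(w)\|\le G$ for all $i$ and $w$.\end{assumption}
\begin{assumption} All saturated clients have the same sampling probability $q$.\end{assumption}

Assumption A5 holds under uniform sampling with arbitrary speeds. It also holds for two clusters with different loads, and whenever the most loaded client is unique. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac{\eta LC}{nq},\qquad
\ks(s)=\begin{cases}\vartheta/\sin\vartheta\ \text{ with }\vartheta=\arccos(1-1/s),& s>1/2,\\ \infty,& s\le1/2.\end{cases}
\end{equation}
For large $C$, the number $\kappa$ is $\eta L$ times the delay in CS steps, averaged over the $n$ clients.

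\begin{theorem}\label{thm:upper}
Assume A1 to A5, fix $\kappa>0$ and let $\eta=\kappa nq/(LC)$. There are constants $c,C_0$ and a sequence $\varepsilon_C\to0$, depending only on $(n,\mu,\mathbf p,\kappa)$, such that the following holds for all $C\ge C_0$, all $T\ge1$ and every $X_0$.
\begin{enumerate}
\item[(a)] If $\kappa\le1$, then $\displaystyle\Err_T\le\frac{cC}{T}(L\Delta+\sigma^2+G^2)+\varepsilon_C(\sigma^2+G^2)$.
\item[(b)] If $\kappa<\ks(s)$, then $\displaystyle\Err_T\le\frac{cC}{T}(L\Delta+\sigma^2+G^2)+\varepsilon_C\,\sigma^2+cG^2$.
\end{enumerate}
\end{theorem}

Neither bound extends to a larger threshold.

\begin{theorem}\label{thm:lower}
Assume A5 and a stationary start, fix $\kappa$ and let $\eta=\kappa nq/(LC)$. There is a constant $c$, depending only on $(n,\mu,\mathbf p,\kappa)$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\kappa>1$ and $L,G>0$. There is a one-dimensional problem satisfying A1 to A4, with $\sigma=0$ and $L\Delta\le G^2$, such that $\liminf_{N\to\infty}\lim_{C\to\infty}\Err_{NC}\ge G^2/c$.
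\item[(b)] Let $\kappa>\ks(s)$. Take $f_i(w)=Lw^2/2$ for all $i$, with $f_*=0$ and $\sigma=0$. Then $\lim_{C\to\infty}\Err_{NC}\ge e^{N/c}L\Delta$ for all large $N$.
\end{enumerate}
\end{theorem}

When the saturated clients are a strict minority, stability extends far beyond the scale $1/C$.

\begin{theorem}\label{thm:minority}
Assume A1 to A5, a stationary start and $s<1/2$. There are $\eta_0,c>0$, depending only on $(n,\mu,\mathbf p)$, such that for all $C,T\ge1$ and $\eta\le\eta_0/L$,
\[
\Err_T\le c\left(\frac{\Delta}{\eta T}+\frac{C\|\nabla f(w_0)\|^2+G^2}{T}+\eta L(\sigma^2+G^2)\right)+\frac{8s^2G^2}{(1-2s)^2}.
\]
If the CS discards the results of the $C$ initial tasks, the term $C\|\nabla f(w_0)\|^2$ can be removed.
\end{theorem}

With the initial results discarded and $G=0$, tuning $\eta$ gives the rate $O\big(L\Delta/T+\sqrt{L\Delta\sigma^2/T}\big)$ of sequential SGD, uniformly in $C$.

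The two failures in Theorem~\ref{thm:lower} differ in nature. If $s\le1/2$, the proof of part (a) applies to every limiting queue configuration. Part (b) is a statement about an expectation, and with many clients that expectation is driven by rare configurations.

\begin{proposition}\label{prop:typical}
Assume A1 to A5, a stationary start and $s>1/2$. Fix $\kappa\ge1$ and let $\eta=\kappa nq/(LC)$. There are a constant $c=c(n,\mu,\mathbf p,\kappa)$ and a universal constant $c_0$ such that, for every integer $N\ge1$,
\[
\limsup_{C\to\infty}\PP\bigg(\frac1{NC}\sum_{k<NC}\|\nabla f(w_k)\|^2>c\Big(\frac{L\Delta}N+G^2\Big)\bigg)\le c_0\kappa^2\exp\Big(-\frac{n}{c_0}\big(1-s+\kappa^{-1}\big)^2\Big).
\]
\end{proposition}

On these horizons, most runs are therefore stable up to $\kappa$ of order $\sqrt{n/\log n}$ when $s=1$. For a fixed $s<1$, they are stable up to $\kappa$ exponentially large in $n$. All proofs are in the appendix.

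\paragraph{A worked-out example}
Under uniform sampling, $\kappa=\eta LC$ and $S$ is the set of slowest clients. Accuracy is lost at $\eta LC=1$, whatever the speeds. Stability is lost at $\eta LC=\pi/2$ if all speeds are equal. It is lost at about $2.03$ if three quarters of the clients are slow, and at about $3.09$ if $60\%$ are. If half are slow, as in the experiments of \citet{leconte}, it is lost at no fixed value of $\eta LC$. The mean delay is $C-1$ in all these cases.

Now take $n\ge3$ clients of equal speed, multiply one sampling probability by $1+\delta$, and renormalize. The limiting throughput $\min_i\mu_i/p_i$ falls by a factor of at most $1+\delta$, while $s$ falls from $1$ to $1/n$. By Theorem~\ref{thm:minority}, the stable step size rises from $\pi/(2LC)$ to $\eta_0/L$, where $\eta_0$ depends on $\delta$ but not on $C$. The last term of the bound is then $8G^2/(n-2)^2$.

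\citet{leconte} found, by minimizing an upper bound, that slow clients should be sampled more often. Formula~\eqref{eq:kappa} shows a benefit for the algorithm itself: as long as $S$ is unchanged, both critical step sizes are proportional to $q$.

\paragraph{Comparison with earlier bounds}
Table~\ref{tab} lists the error that each bound leaves when $T/C$ and $C$ are large. For its second row we use stationary mean delays, which sum to $C-O(1)$ over $S$ (by Theorem~3.1 of \citealp{alahyane25}, and Proposition~\ref{prop:fast} below). The true accuracy threshold is exactly four times the cap stated by \citet{leconte}, and below it there is no floor.

\begin{table}[h]
\centering
\caption{Admissible step sizes and residual errors under saturation. Residuals are given up to constants. The first row assumes uniform sampling and a maximum delay $\tau_{\max}$.}\label{tab}
\begin{tabular}{lll}
\toprule
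Analysis & Step size & Residual error\\
\midrule
\citet{koloskova} & $\eta\lesssim1/(L\sqrt{C\tau_{\max}})$ & $\kappa^2G^2$\\
\citet{leconte}, as stated & $\kappa\le1/4+o(1)$ & $\kappa^2(\sigma^2+G^2)$\\
Theorem~\ref{thm:upper}(a) & $\kappa\le1$ (sharp) & $0$\\
Theorem~\ref{thm:upper}(b) & $\kappa<\ks(s)$ (sharp) & $G^2$\\
Theorem~\ref{thm:minority} ($s<1/2$) & $\eta\le\eta_0/L$ & $\eta L(\sigma^2+G^2)+s^2G^2/(1-2s)^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Closed network}\label{sec:network}

From now on $L=1$. This loses nothing, since we can divide the $f_i$ by $L$ and multiply $\eta$ by $L$.

\paragraph{Fast queues}
Let $Y_k=\sum_{i\in F}X_{i,k}$. The fast queues drain within $O(C)$ steps and then stay short.

\begin{proposition}\label{prop:fast}
There are constants $\rho<1$ and $c$ and a function $V\ge1$, depending only on $(n,\mu,\mathbf p)$, such that $V_k=V(X_k)$ satisfies
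\[
Y_k^2\le cV_k,\qquad V_k\le e^{cY_k},\qquad c^{-1}\le V_{k+1}/V_k\le c,\qquad \E[V_{k+1}\mid\F_k]\le\rho V_k+c .
\]
\end{proposition}

Consequently $\E V_k$ is bounded uniformly in $k$ and $C$ under a stationary start. We can also fix an integer $a\ge2/q$ such that $\E V_k$ is bounded uniformly in $X_0$, $C$ and $k\ge aC$.

\paragraph{Scaling regime}
Fix $\kappa$ and measure time by $t=\eta k$. Let $W$ be the piecewise linear path with $W(\eta k)=w_k$, extended by $W(t)=w_0$ for $t\le0$. We consider two settings.
\begin{itemize}
\item \emph{Stationary:} the start is stationary, and $r=0$.
\item \emph{Restart:} $X_0$ is arbitrary, the initial tasks carry arbitrary models, and $r=aC$. This describes the algorithm after any step, conditionally on the past. We still write $I_k=0$ when an initial task is completed.
\end{itemize}
In both settings, let $v_1,\dots,v_C$ be the models carried by the initial tasks, and put
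\begin{equation}\label{eq:M}
M^2=\|\nabla f(w_0)\|^2+\frac1C\sum_{j=1}^C\|\nabla f(v_j)\|^2+\sigma^2+G^2 .
\end{equation}
Set $\tau_i=\eta X_{i,r}/q$ for $i\in S$ and $\tau_i=0$ for $i\in F$. The vector $\tau$ belongs to
\[
\mathcal D=\Big\{\tau\in[0,\infty)^n:\ \tau_i=0\text{ for }i\in F,\ \ \frac1n\sum_i\tau_i\le\kappa\Big\},
\]
and its entries are at most $D=n\kappa$. Let $y$ equal $W$ up to time $\eta r$ and afterwards solve
\begin{equation}\label{eq:dde}
y'(t)=-\frac1n\sum_{i=1}^n\nabla f_i\big(y(t-\tau_i)\big).
\end{equation}

\begin{proposition}\label{prop:limit}
In both settings and for every integer $N$, we have $\E\sup_{t\le\eta NC}\|W(t)-y(t)\|^2\le o(1)M^2$ as $C\to\infty$. The term $o(1)$ depends only on $(n,\mu,\mathbf p,\kappa,N)$ and $C$.
\end{proposition}

\section{Delayed gradient flow}\label{sec:flow}

It remains to study \eqref{eq:dde} for a fixed $\tau\in\mathcal D$. Let $H(z)=\frac1n\sum_ie^{-z\tau_i}$. For $\beta\in[0,1]$ and $\gamma>0$, consider the condition
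\begin{equation}\label{eq:freq}
\re H(\ii\omega)+\beta\big(\omega^2-|H(\ii\omega)|^2\big)\ge\gamma\qquad\text{for all }\omega\in\R .
\end{equation}
The first term is the rate at which a gradient oscillating at frequency $\omega$ decreases $f$. The second expresses that the gradient cannot move faster than the iterate.

\begin{lemma}\label{lem:freq}
If $\kappa<\ks(s)$, there are $\beta$ and $\gamma$, depending only on $(\kappa,s)$, such that \eqref{eq:freq} holds for every $\tau\in\mathcal D$.
\end{lemma}

\begin{proposition}\label{prop:energy}
Let $\tau\in\mathcal D$ and $U\ge0$. Let $y$ be continuous on $[-D,U]$ and solve \eqref{eq:dde} on $[0,U]$. Suppose that $\|\nabla f_i(y(t))\|\le R$ for all $i$ and all $t\in[-D,0]$. Then
\begin{equation}\label{eq:energy}
\Psi(y(U))+\frac1c\int_0^U\|\nabla f(y(t))\|^2dt\le\Psi(y(0))+cR^2+cU\bar G^2
\end{equation}
in each of the following cases.
\begin{enumerate}
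\item[(a)] $\kappa\le1$. Here $\Psi=f-f_*$, $\bar G=0$ and $c=c(D)$.
\item[(b)] Condition \eqref{eq:freq} holds. Here $\Psi=f-f_*-\frac12\|\nabla f\|^2$, $\bar G=G$ and $c=c(D,\gamma)$.
\end{enumerate}
\end{proposition}

The constant $c$ does not depend on $U$, and the bound is uniform over the admissible $\tau$. This lets us chain long windows, although the delays change from one window to another.

\section{Conclusion}

Under saturation, \Algo\ has one threshold for accuracy and another for stability. Sampling acts on both through $q$, and much more strongly on the second through the number of saturated clients. Our constants depend on $(n,\mu,\mathbf p)$ and deteriorate as the load of a fast client approaches the maximum. We give no rate for $\varepsilon_C$, and our lower bounds concern horizons proportional to $C$. We leave open the boundary $\kappa=\ks(s)$, the order of the largest stable step size when $s=1/2$, and the sharpness of Proposition~\ref{prop:typical}.

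\begin{thebibliography}{99}\small
\bibitem[Alahyane et al.(2025)]{alahyane25} A.~Alahyane, C.~Comte, M.~Jonckheere and \'E.~Moulines. Optimizing asynchronous federated learning: a delicate trade-off between model-parameter staleness and update frequency. arXiv:2502.08206, 2025.
\bibitem[Alahyane et al.(2026)]{alahyane26} A.~Alahyane, C.~Comte and M.~Jonckheere. Optimization trade-offs in asynchronous federated learning: a stochastic networks approach. arXiv:2603.26231, 2026.
\bibitem[arXiv:2612.47628(2026)]{pure} Delay-independent constant stepsizes suffice for pure asynchronous SGD. Preprint, arXiv:2612.47628.
\bibitem[Attia et al.(2025)]{attia} A.~Attia, O.~Gaash and T.~Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. \emph{ICML}, 2025.
\bibitem[Bernard(2009)]{bernard09} S.~Bernard. Distributed delays stabilize negative feedback loops. arXiv:0910.4520, 2009.
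\bibitem[Bernard and Crauste(2015)]{bernard} S.~Bernard and F.~Crauste. Optimal linear stability condition for scalar differential equations with distributed delay. \emph{Discrete Contin. Dyn. Syst. B}, 20, 2015.
\bibitem[Chen and Mandelbaum(1991)]{chen} H.~Chen and A.~Mandelbaum. Discrete flow networks: bottleneck analysis and fluid approximations. \emph{Math. Oper. Res.}, 16, 1991.
\bibitem[Erickson and Johansson(2026)]{erickson} S.~Erickson and M.~Johansson. Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287, 2026.
\bibitem[Giladi et al.(2020)]{giladi} N.~Giladi, M.~Shpigel Nacson, E.~Hoffer and D.~Soudry. At stability's edge: how to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? \emph{ICLR}, 2020.
\bibitem[Hajek(1982)]{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14, 1982.
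\bibitem[Hale and Verduyn Lunel(1993)]{hale} J.~K. Hale and S.~M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem[Hayes(1950)]{hayes} N.~D. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. \emph{J. London Math. Soc.}, 25, 1950.
\bibitem[Islamov et al.(2024)]{islamov} R.~Islamov, M.~Safaryan and D.~Alistarh. AsGrad: a sharp unified analysis of asynchronous-SGD algorithms. \emph{AISTATS}, 2024.
\bibitem[Koloskova et al.(2022)]{koloskova} A.~Koloskova, S.~U. Stich and M.~Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. \emph{NeurIPS}, 2022.
\bibitem[Leconte et al.(2024)]{leconte} L.~Leconte, M.~Jonckheere, S.~Samsonov and \'E.~Moulines. Queuing dynamics of asynchronous federated learning. \emph{AISTATS}, 2024. arXiv:2405.00017.
\bibitem[McMahan et al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
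\bibitem[Megretski and Rantzer(1997)]{megretski} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem[Mitliagkas et al.(2016)]{mitliagkas} I.~Mitliagkas, C.~Zhang, S.~Hadjis and C.~R\'e. Asynchrony begets momentum, with an application to deep learning. \emph{Allerton}, 2016.
\bibitem[Reiman(1982)]{reiman} M.~I. Reiman. The heavy traffic diffusion approximation for sojourn times in Jackson networks. In \emph{Applied Probability--Computer Science: The Interface}. Birkh\"auser, 1982.
\bibitem[Sun et al.(2017)]{sun} T.~Sun, R.~Hannah and W.~Yin. Asynchronous coordinate descent under more realistic assumptions. \emph{NeurIPS}, 2017.
\bibitem[Xie et al.(2019)]{xie} C.~Xie, S.~Koyejo and I.~Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.
\end{thebibliography}

\appendix

\section{Notations and definitions}

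We keep $L=1$ and write $g_k=\nabla f(w_k)$ and $\Gamma=\sum_{k<T}\E\|g_k\|^2$, which is finite. Unless stated otherwise, $c$ is a positive constant that depends only on $(n,\mu,\mathbf p,\kappa)$ and may change from line to line. The constants $c_N$ and the terms $o(1)$ may also depend on $N$. When $\kappa$ is fixed, $\eta C=\kappa nq$ is a constant.

Smoothness gives $\|\nabla f\|^2\le2(f-f_*)$. Hence $\|g_0\|^2\le2\Delta$, and both functions $\Psi$ of Proposition~\ref{prop:energy} satisfy
\begin{equation}\label{eq:psi}
0\le\Psi\le f-f_*,\qquad|\Psi(w')-\Psi(w)|\le2\|\nabla f(w)\|\,\|w'-w\|+\|w'-w\|^2 .
\end{equation}
For a path $h$, put $Ah(t)=\frac1n\sum_ih(t-\tau_i)$. We use two classical facts.
\begin{enumerate}
\item[(F1)] If all roots of $z+H(z)$ have negative real part, then every solution of $h'=-Ah$ with continuous initial data decays exponentially \citep[Chapter~7]{hale}.
\item[(F2)] If $0\le u<v$ and $x>\arccos(-u/v)/\sqrt{v^2-u^2}$, then $z+u+ve^{-zx}$ has a root with positive real part \citep{hayes}.
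\end{enumerate}

\section{Proofs of Section~\ref{sec:network}}

\subsection{Proof of Proposition~\ref{prop:fast}}

If $F$ is empty, take $V=1$. Otherwise let $P=|S|q$, and let $\mu_S$ be the common rate of the saturated clients. Equip $\R^F$ with the Euclidean norm
\[
|x|_*^2=\sum_{i\in F}\frac{x_i^2}{p_i}+\frac1P\Big(\sum_{i\in F}x_i\Big)^2 ,
\]
and apply it to the fast coordinates of $X_k$. Given $\F_k$, we have $\E\langle X_k,e_{K_{k+1}}\rangle_*=Y_k+(1-P)Y_k/P=Y_k/P$. We also have
\[
\E\langle X_k,e_{J_k}\rangle_*=\sum_{i\in F}\frac{\mu_iX_{i,k}}{p_i\Lambda_k}+\frac{Y_k}P\,\PP(J_k\in F\mid\F_k).
\]
Since $\PP(J_k\in S\mid\F_k)\le|S|\mu_S/\Lambda_k$, it follows that
\[
\E\big[|X_{k+1}|_*^2-|X_k|_*^2\mid\F_k\big]\le c+\frac2{\Lambda_k}\sum_{i\in F}X_{i,k}\Big(\frac{\mu_S}q-\frac{\mu_i}{p_i}\Big)\le c-\frac{|X_k|_*}{c}.
\]
The last step uses that fast clients have strictly smaller load. By Jensen's inequality, the drift of $|X_k|_*$ is below a negative constant whenever $|X_k|_*$ is large enough. Its increments are bounded. So for small $\lambda>0$, a second-order expansion shows that $V=e^{\lambda|\cdot|_*}$ contracts in conditional mean by a factor $\rho<1$ on that region. Elsewhere $V_{k+1}$ is bounded. The other three properties are immediate. \qed

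\subsection{Proof of Proposition~\ref{prop:limit}}

We first show that the schedule is regular.

\begin{lemma}\label{lem:regular}
Fix $N$ and $\delta\in(0,D)$. In both settings, with probability tending to one (uniformly in $X_0$ in the restart setting), the following holds for all $r\le k\le NC$ and all $i$.
\begin{enumerate}
\item[(R1)] $\big|\#\{r\le l<k:J_l=i\}-p_i(k-r)\big|\le\delta C$.
\item[(R2)] The model used at step $k$ is $W(t)$ for some $t\le\eta k$ with $|t-(\eta k-\tau_{J_k})|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:fast}, $\E Y_k\le c$ for $k\ge r$. For $i\in S$, let
\[
u_{i,k}=X_{i,k}-X_{i,r}+(Y_k-Y_r)/|S| .
\]
These numbers sum to zero, and $u_{i,k}\le Y_k$ when $X_{i,k}=0$. Therefore
\[
\E\big[\|u_{k+1}\|^2-\|u_k\|^2\mid\F_k\big]\le c+2\sum_{i\in S}u_{i,k}\Big(q-\frac{\mu_S\one\{X_{i,k}>0\}}{\Lambda_k}\Big)=c+\frac{2\mu_S}{\Lambda_k}\sum_{i\in S:\,X_{i,k}=0}u_{i,k}\le c+cY_k .
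\]
So $\E\|X_k-X_r\|\le c_N\sqrt C$. The increments of $X$ are bounded. A union bound over a grid of mesh $\epsilon C$, for arbitrary $\epsilon>0$, then gives $\max_k\|X_k-X_r\|=o(C)$ in probability.

By Kolmogorov's inequality, also in probability,
\[
\#\{j<l\le k:K_l=i\}=p_i(k-j)+o(C)\quad\text{uniformly in }0\le j\le k\le NC .
\]
The count in (R1) equals $\#\{r<l\le k:K_l=i\}-(X_{i,k}-X_{i,r})$. This proves (R1).

For (R2), let $J_k=i$ and note that $\eta X_{i,k}/p_i=\tau_i+o(1)$. If $I_k\ge1$, the $X_{i,k}-1$ tasks behind the completed one are exactly those sent to $i$ at times in $(I_k,k]$. Hence $\eta(k-I_k)=\tau_i+o(1)$, and we take $t=\eta I_k$.

If $I_k=0$, all tasks sent to $i$ at times in $(0,k]$ are still waiting, so $\eta k\le\tau_i+o(1)$. In the restart setting this is impossible, because $\eta k\ge\eta aC\ge2D$. In the stationary setting the model is $w_0$, and we take $t=\min(0,\eta k-\tau_i)$.
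\end{proof}

Next we bound the length $Z_k=\sum_{l<k}\|w_{l+1}-w_l\|$ of the path. By Cauchy--Schwarz, the exact gradients of the initial tasks contribute at most $cM$ to it. Any other task completed at step $l$ has an exact gradient of norm at most $G+\|g_0\|+Z_l$. The discrete Gronwall lemma gives $Z_{NC}\le c_N\big(M+\frac1C\sum_{l<NC}\|\xi_l\|\big)$. By A3,
\begin{equation}\label{eq:length}
\E\big[Z_{NC}^2\mid\text{network path}\big]\le c_NM^2 .
\end{equation}

Write $Z=Z_{NC}$ and $\phi_i(t)=\nabla f_i(W(t-\tau_i))$. On $[\eta r,\eta NC]$, each $\phi_i$ has norm at most $2M+Z$ and total variation at most $Z$. Define the defect
\[
e(t)=W(t)-W(\eta r)+\frac1n\sum_i\int_{\eta r}^t\phi_i(x)\,dx .
\]
We always have $\sup\|e\|\le c_N(M+Z)$. On the event of Lemma~\ref{lem:regular}, write $w_k-w_r$ as the sum of the updates and make three replacements.
\begin{enumerate}
\item Replace the exact gradient used at step $l$ by $\phi_{J_l}(\eta l)$. By (R2), the error is at most the variation of $W$ within distance $\delta$ of $\eta l-\tau_{J_l}$. Each point lies in at most $n(2\delta/\eta+1)$ such intervals. The total cost is at most $c(\delta+\eta)Z$.
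\item Replace $\alpha_i\one\{J_l=i\}$ by $1/n$. By (R1) and summation by parts, the cost is at most $c\delta(M+Z)$.
\item Replace the sums by integrals, and pass from grid times to all times. The cost is at most $c\eta(M+Z)$.
\end{enumerate}
What remains of the defect is the martingale $\eta\sum_l\alpha_{J_l}\xi_l$. By Doob's inequality, its supremum has second moment at most $c_N\eta\sigma^2$.

The event of Lemma~\ref{lem:regular} can be taken to depend only on the network path, as its proof shows. So \eqref{eq:length} gives $\E\sup\|e\|^2\le c_N(\delta^2+o(1))M^2$ for every $\delta$. Finally, Gronwall's lemma gives $\sup\|W-y\|\le e^{\eta NC}\sup\|e\|$. \qed

\medskip
We record a consequence. By Proposition~\ref{prop:limit}, \eqref{eq:psi}, \eqref{eq:length} and Cauchy--Schwarz, uniformly in $r\le B\le NC$,
\begin{equation}\label{eq:transfer}
\E\big|\Psi(w_B)-\Psi(y(\eta B))\big|+\E\bigg|\eta\sum_{k=r}^{B-1}\|g_k\|^2-\int_{\eta r}^{\eta B}\|\nabla f(y(t))\|^2dt\bigg|\le o(1)M^2 .
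\end{equation}

\section{Proofs of Section~\ref{sec:flow}}

\subsection{Proof of Lemma~\ref{lem:freq}}

We only use that $\tau$ has mean at most $\kappa$ and at most $sn$ non-zero entries. Since $\ks(s)\to\infty$ as $s\downarrow1/2$, we may increase $s$ and assume that $s>1/2$. Then $\vartheta\in[\pi/2,\pi)$, $s(1-\cos\vartheta)=1$ and $s^2\sin^2\vartheta=2s-1$. Define $\beta$ by
\[
\frac1{2\beta}=1-s+\frac s{\ks}.
\]
We have $\beta\ge1/2$ because $\ks\ge1$. We also have $\beta<1$, because this is equivalent to $\tan(\vartheta/2)>\vartheta/2$.

By symmetry let $\omega\ge0$, and write $H=H(\ii\omega)$. We claim that
\begin{equation}\label{eq:claim}
\re H-\beta|H|^2+\beta(\kappa\omega/\ks)^2\ge0 .
\end{equation}
Given the claim, the left side of \eqref{eq:freq} is at least $\beta(1-\kappa^2/\ks^2)\omega^2$. It is also at least $1-\beta-\kappa\omega$, because $|1-H|\le\kappa\omega$ and $|H|\le1$. The larger of these two bounds has a positive minimum over $\omega$, and the lemma follows.

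The claim is clear if $H=1$. Otherwise $\re H<1$, and we can write
\[
1-H=b\,(1-e^{-\ii\psi}),\qquad b>0,\quad\psi\in(0,2\pi).
\]

\emph{Step 1: $b\le s$.} For real $x$ we have $|1-e^{-\ii x}|^2=2\re(1-e^{-\ii x})$. Hence $|1-H|^2=2b\re(1-H)$. Cauchy--Schwarz over the non-zero delays gives $|1-H|^2\le2s\re(1-H)$.

\emph{Step 2: $b\psi\le\kappa\omega$.} Choose $u,v$ so that $\chi(x)=x-u(1-\cos x)-v\sin x$ satisfies $\chi(\psi)=\chi'(\psi)=0$. This is possible because the linear system has determinant $\cos\psi-1\ne0$. Since $\chi(0)=0$, Rolle's theorem gives a second zero $x_0\in(0,\psi)$ of $\chi'$.

Now $\chi'$ is a non-zero trigonometric polynomial of degree one. So these two zeros are simple, and they are its only zeros in a period. As $\chi(2\pi)=2\pi>\chi(\psi)$, the function $\chi$ increases on $(\psi,2\pi)$. It therefore decreases on $(x_0,\psi)$ and increases on $(0,x_0)$. Thus $\chi\ge0$ on $[0,2\pi]$, and then on $[0,\infty)$ because $\chi(x+2\pi)=\chi(x)+2\pi$. Averaging the inequalities $\chi(\omega\tau_i)\ge0$ gives
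\[
\kappa\omega\ge u\re(1-H)+v\operatorname{Im}(1-H)=b\big(u(1-\cos\psi)+v\sin\psi\big)=b\psi .
\]

\emph{Step 3: two-point laws.} By Step 2, the left side of \eqref{eq:claim} is at least
\[
Q(b,\psi)=(1-\beta)+(2\beta-1)\,b\,(1-\cos\psi)+\beta b^2\big(\psi^2/\ks^2-2(1-\cos\psi)\big).
\]
Since $1/2\le\beta<1$, the ratio $Q(b,\psi)/b^2$ decreases in $b$. By Step 1, it is enough to show that $Q(s,\psi)\ge0$. The definition of $\beta$ gives
\[
\partial_\psi Q(s,\psi)=\frac{2\beta s^2\psi}{\ks}\Big(\frac{\sin\vartheta}\vartheta-\frac{\sin\psi}\psi\Big).
\]
This is negative on $(0,\vartheta)$ and positive on $(\vartheta,2\pi)$. So the minimum is $Q(s,\vartheta)=\beta(1+s^2\sin^2\vartheta-2s)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:energy}}

Write $g(t)=\nabla f(y(t))$.

\emph{Case (a).} On $[0,\min(D,U)]$, Gronwall's lemma bounds $\|y'\|$ and $\|g\|$ by $Re^D$. So this interval contributes at most $cR^2$ to \eqref{eq:energy}, and we may assume $U>D$. For $t\ge D$,
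\[
\|y'(t)+g(t)\|\le\frac1n\sum_i\|y(t)-y(t-\tau_i)\|\le\frac1n\sum_i\int_{t-\tau_i}^t\|y'\| .
\]
The right side is the convolution of $\|y'\|$ with a kernel of mass at most $\kappa\le1$. Young's inequality gives $\int_D^U\|y'+g\|^2\le\int_0^U\|y'\|^2$. Since $2(f\circ y)'=\|y'+g\|^2-\|y'\|^2-\|g\|^2$, we obtain
\[
2f(y(U))-2f(y(D))+\int_D^U\|g\|^2\le\int_0^D\|y'\|^2\le cR^2 .
\]

\emph{Case (b).} We first check that (F1) applies. For $\lambda\in(0,1]$, a root of $z+\lambda H(z)$ with $\re z\ge0$ satisfies $|z|\le\lambda$. For small $\lambda$ there is no such root, since $\re H>0$ near $0$. A root $z=\ii\omega$ would give $\re H(\ii\omega)=0$ and $\omega^2\le|H(\ii\omega)|^2$, contradicting \eqref{eq:freq}. By the argument principle, there is no root with $\re z\ge0$ for any $\lambda\le1$.

Define a path $h$ on $\R$ in three pieces. For $t\le0$, let $h(t)=\max(1+t,0)\,g(0)$. On $[0,U]$, let $h=g$. For $t\ge U$, let $h$ solve $h'=-Ah$. By (F1), $h$ and $h'$ are square integrable. Plancherel's theorem and \eqref{eq:freq} give
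\begin{equation}\label{eq:planch}
\gamma\|h\|_{L^2}^2\le\int_\R\Big(\langle h,Ah\rangle+\beta\big(\|h'\|^2-\|Ah\|^2\big)\Big)dt .
\end{equation}
The integral over $(-\infty,0]$ is at most $2R^2$. The integral over $[U,\infty)$ equals $-\int_U^\infty\langle h,h'\rangle=\frac12\|g(U)\|^2$.

On $[0,U]$, write $y'=-Ah+e$. By A4, $\|y'+Ag\|\le G$. Moreover $A(h-g)$ is bounded by $2R$ and vanishes on $[D,U]$. So $E^2=\int_0^U\|e\|^2$ satisfies $E^2\le2UG^2+8DR^2$. Almost everywhere on this interval,
\[
\langle h,Ah\rangle=-(f\circ y)'+\langle h,e\rangle,\qquad\|h'\|\le\|y'\|\le\|Ah\|+\|e\| ,
\]
where the inequality uses the smoothness of $f$. Since $\|Ah\|_{L^2}\le\|h\|_{L^2}$, inequality \eqref{eq:planch} becomes
\[
\gamma\|h\|_{L^2}^2\le f(y(0))-f(y(U))+\tfrac12\|g(U)\|^2+2R^2+3E\|h\|_{L^2}+E^2 .
\]
We conclude with $3E\|h\|_{L^2}\le\frac\gamma2\|h\|_{L^2}^2+\frac9{2\gamma}E^2$ and $\|g(0)\|\le R$. \qed

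\section{Proofs of Section~\ref{sec:bounds}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $\Psi$ and $\bar G$ from the corresponding case of Proposition~\ref{prop:energy}. By Lemma~\ref{lem:freq} in case (b), inequality \eqref{eq:energy} holds with one constant for all $\tau\in\mathcal D$. Let $M_k$ be the quantity \eqref{eq:M} computed from $w_k$ and the tasks present in $X_k$.

\emph{One window.} We claim that there is a constant $c_1$, independent of $N$, such that for $C\ge C_0(N)$, all $k$ and all $B\le NC$,
\begin{equation}\label{eq:window}
\E\Big[\Psi(w_{k+B})+\frac\eta{c_1}\sum_{l=k}^{k+B-1}\|g_l\|^2\ \Big|\ \F_k\Big]\le\Psi(w_k)+c_1M_k^2+c_1\eta B\bar G^2 .
\end{equation}
Given $\F_k$ we are in the restart setting, so take $k=0$.

Over the first $\min(B,r)$ steps, the change of $\Psi$ and the sum $\eta\sum_l\|g_l\|^2$ are at most $c(M+Z_r)^2$. By \eqref{eq:length} with $N=a$, this has mean at most $cM^2$.

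If $B>r$, apply \eqref{eq:energy} to $y$ on $[\eta r,\eta B]$ with $R=2M+Z_r$. Again $\E R^2\le cM^2$. By \eqref{eq:transfer}, returning from $y$ to the iterates costs $o(1)M^2$, which is at most $M^2$ for $C\ge C_0(N)$. This proves \eqref{eq:window}.

\emph{The boundary terms.} A task at client $i$ has left by the time $C$ further tasks have been sent to $i$. Given the history up to its arrival, it therefore stays at most $C/p_i$ steps on average. Summing over the tasks gives
\begin{equation}\label{eq:sumM}
\sum_{k<T}\E M_k^2\le c\,\Gamma+cC\|g_0\|^2+T(\sigma^2+G^2).
\end{equation}

\emph{Chaining.} For $j\in\{1,\dots,NC\}$, cut $[0,T]$ at those of the points $j,\,j+NC,\,j+2NC,\dots$ that are smaller than $T$. Add the expectations of \eqref{eq:window} over the pieces, and then average over $j$. Each $k\in\{1,\dots,T-1\}$ is a cut for exactly one $j$. With \eqref{eq:psi}, we get
\[
\frac\eta{c_1}\Gamma\le\Delta+c_1M_0^2+\frac{c_1}{NC}\sum_{k<T}\E M_k^2+c_1\eta T\bar G^2 .
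\]
Insert \eqref{eq:sumM}, and use $\eta C=\kappa nq$ and $\|g_0\|^2\le2\Delta$. This gives
\[
\Gamma\le cC(\Delta+\sigma^2+G^2)+\frac cN\Gamma+\frac{cT}N(\sigma^2+G^2)+cT\bar G^2 ,
\]
with $c$ independent of $N$. For $N\ge2c$, the term in $\Gamma$ is absorbed by the left side. Finally let $N=N_C$ tend to infinity slowly enough that $C\ge C_0(N_C)$, and set $\varepsilon_C=2c/N_C$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Under the product-form law, given the fast queues, the remaining tasks are distributed uniformly among their possible allocations to $S$. Also $\E Y_0\le c$. Hence $\tau$ converges in law to the uniform distribution on the simplex $\mathcal D_0=\{\tau\in\mathcal D:\frac1n\sum_i\tau_i=\kappa\}$.

Let $y_\tau$ solve \eqref{eq:dde} with constant history $w_0$. By Gronwall's lemma, it depends continuously on $\tau$. Put $U=\kappa nqN$. Then \eqref{eq:transfer} gives
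\begin{equation}\label{eq:lim}
\lim_{C\to\infty}\Err_{NC}=\E\Big[\frac1U\int_0^U\|\nabla f(y_\tau(t))\|^2dt\Big],\qquad\tau\text{ uniform on }\mathcal D_0 .
\end{equation}

\paragraph{Part (a).} By scaling, take $G=1$. Choose $S_+\subset S$ of size $\min(|S|,\lfloor n/2\rfloor)$, and a disjoint set of clients $S_-$ of the same size. Put $\nu=|S_+|/n$ and $\clip(w)=\max(-1,\min(w,1))$. For a small $\epsilon>0$, let $f_i(0)=0$ and
\[
f_i'=\clip\ \text{ on }S_+,\qquad f_i'=-(1-\epsilon)\clip\ \text{ on }S_-,\qquad f_i'=0\ \text{ otherwise}.
\]
Then $f'=\epsilon\nu\clip$. With $w_0=1$ and $f_*=0$, assumptions A1 to A4 hold and $\Delta\le1$.

Since $\kappa>1$, we can choose $\lambda>0$, and then $\delta\in(0,1/2)$, such that for all $\epsilon\le\delta$,
\begin{equation}\label{eq:choice}
(\kappa-\delta)\,\lambda\,(1-\lambda D/2)-\epsilon-\delta\ge\lambda .
\end{equation}
Fix $\epsilon<\min(\delta,\lambda^2/D)$. Let $\mathcal O$ be the set of $\tau\in\mathcal D_0$ such that $\tau_j\le\min(\delta,\tau_i)$ for all $i\in S_+$ and $j\notin S_+$. It has positive probability, and it is all of $\mathcal D_0$ if $s\le1/2$. We show that $y=y_\tau$ is periodic on $[0,\infty)$ for every $\tau\in\mathcal O$. As $y(0)=1$, the time average of $f'(y)^2$ then has a positive limit. Part (a) follows from \eqref{eq:lim} and Fatou's lemma.

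\emph{Crossing from $1$ to $-1$.} Let $u=1-y$, which vanishes for $t\le0$. As long as $u$ has stayed in $[0,2]$,
\[
u'(t)=\epsilon\nu(1-u(t))+\frac1n\sum_{i\in S_+}\big(u(t)-u(t-\tau_i)\big)-\frac{1-\epsilon}n\sum_{j\in S_-}\big(u(t)-u(t-\tau_j)\big).
\]
In particular $u'(0)=\epsilon\nu>0$. Suppose that $u'\ge\lambda u$ and $u\le2$ on $[0,t]$. Then $u$ is non-decreasing and $u(t-\tau_i)\le e^{-\lambda\tau_i}u(t)$. The equation also gives $u'\le\nu(\epsilon+u)$, so $u(t)-u(t-\tau_j)\le\delta(\epsilon+u(t))$ for $j\in S_-$. Now use $1-e^{-\lambda\tau_i}\ge\lambda\tau_i(1-\lambda D/2)$, the bound $\frac1n\sum_{i\in S_+}\tau_i\ge\kappa-\delta$, and \eqref{eq:choice}. We get
\[
u'(t)\ge\lambda u(t)+\epsilon\nu/2 .
\]
By continuity, this inequality persists until a finite time $t_1$ at which $y(t_1)=-1$.

\emph{Overshoot and return.} We have $y'(t_1)\le-2\lambda$. Since $|y'|\le1$, equation \eqref{eq:dde} shows that $y'$ is $1$-Lipschitz on $[0,\infty)$. Hence $y$ decreases on $[t_1,t_1+\lambda]$ and $y(t_1+\lambda)\le-1-\lambda^2$.

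Let $t_2$ be the first later time at which $y=-1$. Up to $t_2$, the function $\clip(y)$ is non-increasing. The delays on $S_-$ are at most those on $S_+$, so \eqref{eq:dde} gives $y'\le\epsilon\nu$ up to $t_2$. Therefore $t_2-t_1\ge\lambda^2/\epsilon>D$. Between $t_1+D$ and $t_2$ we have $y'=\epsilon\nu$, so $t_2$ is finite.

At time $t_2$ we have $y=-1$, and $\clip(y)=-1$ on $[t_2-D,t_2]$. The equation is odd and depends on the past only through $\clip(y)$. Hence $y(t+t_2)=-y(t)$ for all $t\ge0$, and $y$ is periodic.

\paragraph{Part (b).} By scaling, take $w_0=1$. Equation \eqref{eq:dde} reads $y'=-Ay$. If $\tau_i=\kappa/s$ for all $i\in S$, then $z+H(z)=z+1-s+se^{-z\kappa/s}$. Since $\kappa/s>\ks/s=\vartheta/\sqrt{2s-1}$, fact (F2) gives a root with positive real part. By Rouch\'e's theorem, there are $\lambda>0$ and a neighborhood of this $\tau$ in $\mathcal D_0$ on which some root $z$ has $\re z\ge\lambda$. Note that $|z|=|H(z)|\le1$. Define
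\[
m(t)=y(t)-\frac1n\sum_i\int_{t-\tau_i}^te^{z(t-\tau_i-x)}y(x)\,dx .
\]
Differentiating gives $m'=zm-(z+H(z))y=zm$. Also $m(0)=1-(1-H(z))/z=-1/z$. Hence
\[
e^{\lambda t}\le|m(t)|\le|y(t)|+\int_{t-D}^t|y| .
\]
By Young's inequality, $\int_D^Ue^{2\lambda t}dt\le(1+D)^2\int_0^Uy^2$. The neighborhood has positive probability, so \eqref{eq:lim} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:minority}}

Here $c$ depends only on $(n,\mu,\mathbf p)$, and $\eta\le1$. Put
\[
h_k=(w_k-w_{k+1})/\eta,\qquad\Theta=\Gamma+C\|g_0\|^2+T(\sigma^2+G^2).
\]
Recall that $\E V_k\le c$ for all $k$.

\emph{Step 1: weighted moments.} We show that, for small $\eta_0$,
\begin{equation}\label{eq:weighted}
\sum_{k<T}\E\big[V_k(\|g_k\|^2+\|h_k\|^2)\big]\le c\,\Theta,\qquad\E\big[V_T\|g_T\|^2\big]\le c\big(\|g_0\|^2+\eta\Theta\big).
\end{equation}
Choose $\epsilon>0$ with $\rho'=(1+\epsilon)\rho<1$. We have $\|g_{k+1}\|^2\le(1+\epsilon)\|g_k\|^2+c\eta^2\|h_k\|^2$. Proposition~\ref{prop:fast} then gives
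\begin{equation}\label{eq:rec}
\E V_{k+1}\|g_{k+1}\|^2\le\rho'\,\E V_k\|g_k\|^2+c\,\E\|g_k\|^2+c\eta^2\,\E V_k\|h_k\|^2 .
\end{equation}

Consider a task present at client $i$ in $X_j$. Until it leaves, client $i$ is busy, so each step is a completion at $i$ with probability at least $\mu_i/\sum_l\mu_l$. Let $j_0=j$, and let $j_1<j_2<\cdots$ be the times just after these completions. The gaps $j_{m+1}-j_m$ have conditional mean at most $c$. Summing the drift of $V$ over a gap, and keeping its negative part only at the first step, gives $\E[V_{j_{m+1}}\mid\F_{j_m}]\le\rho V_{j_m}+c$. The position of the task in its queue is $\F_j$-measurable, so we can iterate. If the task is completed at step $k$, we obtain $\E[V_k\mid\F_j]\le cV_j$. Summing over the tasks,
\[
\sum_{k<T}\E V_k\|h_k\|^2\le c\sum_{k<T}\E V_k\|g_{I_k}\|^2+cT(\sigma^2+G^2)\le c\sum_{k<T}\E V_k\|g_k\|^2+c\,\Theta .
\]
Summing \eqref{eq:rec} gives $\sum_{k<T}\E V_k\|g_k\|^2\le c\,\Gamma+c\eta^2\sum_{k<T}\E V_k\|h_k\|^2$. For small $\eta_0$, these two inequalities give the first bound in \eqref{eq:weighted}.

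Next, $\|g_{k+1}\|^2-\|g_k\|^2\le c\eta(\|g_k\|^2+\|h_k\|^2)$. So $\E\|g_k\|^2\le\|g_0\|^2+c\eta\Theta$ for $k\le T$. Inserting this in \eqref{eq:rec} gives the second bound.

\emph{Step 2: from completions to dispatches.} Define
\[
\phi_i=\alpha_i\langle\nabla f,\nabla f_i\rangle\ \text{ for }i\in F,\qquad\phi_i=\phi_S=-\frac1{nq}\Big(\frac12\|\nabla f\|^2+G\|\nabla f\|\Big)\ \text{ for }i\in S .
\]
Then $|\phi_i(w_k)|\le c(\|g_k\|^2+G^2)$. The increments $\delta_k=\max_i|\phi_i(w_{k+1})-\phi_i(w_k)|$ are at most $c\eta(\|g_k\|^2+\|h_k\|^2+G^2)$, so $\sum_{k<T}\E V_k\delta_k\le c\eta\Theta$. The queue dynamics give
\[
\phi_{J_k}(w_k)=\phi_{K_{k+1}}(w_k)-\sum_{i\in F}(X_{i,k+1}-X_{i,k})\,(\phi_i-\phi_S)(w_k).
\]
Sum by parts, and use \eqref{eq:weighted} for the boundary term at $T$. Since $K_{k+1}$ is independent of $w_k$,
\begin{equation}\label{eq:swap}
\sum_{k<T}\E\phi_{J_k}(w_k)\ge\sum_{k<T}\E\sum_ip_i\phi_i(w_k)-c\big(\|g_0\|^2+G^2+\eta\Theta\big).
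\end{equation}
Moreover $\frac1n\sum_{i\in F}\nabla f_i=(1-s)\nabla f-\frac1n\sum_{i\in S}(\nabla f_i-\nabla f)$. Hence
\begin{equation}\label{eq:meanphi}
\sum_ip_i\phi_i(w_k)\ge\Big(1-\frac{3s}2\Big)\|g_k\|^2-2sG\|g_k\| .
\end{equation}

\emph{Step 3: descent.} Let $P_k=\alpha_{J_k}\langle g_k,\nabla f_{J_k}(w_{I_k})\rangle$. Smoothness, A3 and \eqref{eq:weighted} give
\[
\sum_{k<T}\E P_k\le\Delta/\eta+c\eta\Theta .
\]

If $J_k\in S$, then $P_k\ge\phi_S(w_k)-\|g_{I_k}\|^2/(2nq)$. Each model $w_j$ with $j\ge1$ is used at most once, and it is sent to $S$ with probability $|S|q$, independently of its value. So the subtracted terms have total mean at most $\frac s2\Gamma+cC\|g_0\|^2$.

If $J_k\in F$, we first replace $g_k$ by $g_{I_k}$, and then $\phi_{J_k}(w_{I_k})$ by $\phi_{J_k}(w_k)$. This gives
\[
|P_k-\phi_{J_k}(w_k)|\le\sum_{l=I_k}^{k-1}\Big(c\eta\big(\|h_l\|^2+\|g_{I_k}\|^2+G^2\big)+\delta_l\Big).
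\]
Each index $l$ occurs for at most $Y_l$ fast tasks. A fast task present in $X_j$ stays at most $cY_j$ further steps on average. By \eqref{eq:weighted} and $Y_j^2\le cV_j$, these errors have total mean at most $c\eta\Theta$.

Combining the two cases with \eqref{eq:swap} and \eqref{eq:meanphi},
\[
(1-2s)\Gamma-2sG\sum_{k<T}\E\|g_k\|\le\frac\Delta\eta+c\big(C\|g_0\|^2+G^2+\eta\Theta\big).
\]
Use $2sG\|g_k\|\le\frac{1-2s}2\|g_k\|^2+\frac{2s^2G^2}{1-2s}$, and choose $\eta_0$ so that $c\eta_0\le(1-2s)/4$. This proves the bound.

Suppose now that the initial results are discarded, so that $h_k=0$ and $P_k=0$ at those steps. They add nothing in Step 1. In Step 3, a discarded task at a saturated client satisfies $P_k=0\ge\phi_S(w_k)$. The discarded tasks at fast clients cost an additional $c\,\E[Y_0](\|g_0\|^2+G^2)$ at most. So $C\|g_0\|^2$ may be replaced throughout by $\|g_0\|^2\le2\Delta/\eta$. \qed

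\subsection{Proof of Proposition~\ref{prop:typical}}

Let $m=|S|\ge n/2$ and $\nu=1-s+1/\kappa$. A uniform point of $\mathcal D_0$ can be written $\tau_i=bE_i$ for $i\in S$, where the $E_i$ are independent unit exponentials and $b=n\kappa/\sum_iE_i$. Then
\[
H(\ii\omega)=1-s+s\,\Phi_m(b\omega),\qquad\Phi_m(x)=\frac1m\sum_{i\in S}e^{-\ii xE_i}.
\]
The mean of $\Phi_m(x)$ is $\Phi(x)=1/(1+\ii x)$. This is the transform of exponential staleness, which acts like momentum \citep{mitliagkas}.

Consider the event that $m/2\le\sum_iE_i\le2m$ and that $|\Phi_m-\Phi|\le\nu/300$ on $[-8\kappa,8\kappa]$. Under the first condition, $b\le4\kappa$ and $\Phi_m-\Phi$ is $3$-Lipschitz. Apply a Chernoff bound to the sum, and Hoeffding's inequality on a grid of $O(\kappa/\nu)=O(\kappa^2)$ points. The event then fails with probability at most $c_0\kappa^2e^{-n\nu^2/c_0}$.

On this event we check \eqref{eq:freq} with $\beta=1/2$. For $|\omega|\ge2$, its left side is at least $1/2$. For $|\omega|\le2$, let $\bar H=1-s+s\Phi(b\omega)$. This number lies in the disc with diameter $[0,1]$, so $|\bar H|^2\le\re\bar H$. Therefore
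\[
\re\bar H+\frac{\omega^2-|\bar H|^2}2\ge\frac12\Big(1-s+\frac s{1+16\kappa^2\omega^2}+\omega^2\Big)\ge\frac\nu{68},
\]
as one sees by separating the cases $\omega^2\ge1/\kappa$ and $\omega^2<1/\kappa$. Replacing $\bar H$ by $H(\ii\omega)$ costs at most $2\nu/300$. So the infimum over $\omega$ of the left side of \eqref{eq:freq} exceeds $\gamma=\nu/200$.

This condition defines an open set of $\tau$. By convergence in law, the delays of the network lie outside it with limiting probability at most $c_0\kappa^2e^{-n\nu^2/c_0}$. Inside it, apply Proposition~\ref{prop:energy}(b) with $R=\|g_0\|+G$ and $U=\kappa nqN$. This gives $\frac1U\int_0^U\|\nabla f(y)\|^2\le c(\Delta/N+G^2)$. We double $c$ and conclude with \eqref{eq:transfer}. \qed

\end{document}
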